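# How Far Can Error Bounds for Dynamic Mode Decomposition with Control Extend? A Sharp Threshold on the Training Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-horizon error bounds for dynamic mode decomposition with control (DMDc) presume that enough data from a stable plant give a stable model. We determine for which training inputs this is true. We consider noise-free single-input plants, large samples, and inputs with a rational spectrum and possibly added sinusoids. The answer depends on one explicit number $\delta$ computed from the input spectrum. If $\delta<1/2$, DMDc is stable for every stable plant and all truncation orders, and its worst-case inflation of the state covariance lies between $1/(1-2\delta)$ and $2/(1-2\delta)$. If $\delta>1/2$, there are nilpotent plants of every large order $n$ whose models are unstable at all truncation orders from $14$ to $n-12$. With only one of the two truncations in DMDc, the threshold is $1$. We also destabilize symmetric diffusion models with a slow offset sinusoid and a suitable choice of units.

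## 1. Introduction

Dynamic mode decomposition with control (DMDc) fits a low-order linear model to snapshots of states and inputs (Proctor et al., 2016). It truncates two singular value decompositions (SVDs): one of the joint state-input data, at order $s$, and one of the state data, at order $r$.

Lu, Shin and Zavala (2020) bound the prediction error of this model and conclude that bounded inputs give bounded errors. Their proof takes the fitted full-order matrix to be stable for large samples, and infers that the powers of the reduced matrix decay. They place no condition on the spectrum of the training input. More recent accuracy guarantees, such as that of Haseli et al. (2026), are computed from the data at hand. They do not say in advance which experiments give a stable model.

Related stability results are of two kinds. On the positive side, truncating a diagonal Gramian preserves a Lyapunov inequality (Pernebo and Silverman, 1982). Redmann and Pontes Duff (2021) use this for projection onto the dominant reachable subspace, which corresponds to white excitation. Least-squares input-output models are stable for white and certain autoregressive inputs, but not in general (Söderström and Stoica, 1981; Regalia, 1994). On the negative side, Embree (2019), building on Duintjer Tebbens and Meurant (2012), exhibits stable systems whose Krylov projections are unstable at every reduced order. In DMDc, two coupled subspaces are generated by the same input. To our knowledge, no sharp condition on that input has been published.

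We give such a condition for noise-free single-input plants and large samples. An index $\delta$ of the input spectrum separates two regimes.

- For $\delta<1/2$, stability holds for all plants (Theorem 3). The accompanying covariance bound cannot be improved by more than a factor of two (Theorem 6).
- For every input with $\delta>1/2$, some plant has exponentially growing prediction error (Theorem 5). More data do not help. The failure occurs despite an arbitrarily large singular value gap, and at all but a bounded number of orders.

Each truncation alone has threshold $1$. Thus for $1/2<\delta<1$ either truncation is safe, while their composition is not.

Section 2 fixes the algorithm. Section 3 proves the guarantees and the matching examples. Section 4 treats common inputs and diffusion systems, and Section 5 concludes.

## 2. DMD with Control (DMDc)

Consider a real plant with scalar input,
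$$x_{k+1}=Ax_k+Bu_k,\qquad x_1=0,\qquad x_k\in\mathbb R^n,$$
and put $\Theta=[A\ B]$. From $m$ samples form
$$\Omega=\begin{bmatrix}x_1&\cdots&x_{m-1}\\u_1&\cdots&u_{m-1}\end{bmatrix},\qquad Y=[x_2\ \cdots\ x_m]=\Theta\Omega .$$
Let $\Omega_s$ be the rank-$s$ truncated SVD of $\Omega$, and let $\Pi_s$ be the orthogonal projector onto its range. Let $U_r$ contain the $r$ leading left singular vectors of $Y$. Here $r\le n$ and $r\le s\le n+1$. DMDc computes
$$[\hat A\ \hat B]=Y\Omega_s^\dagger=\Theta\Pi_s,\qquad \tilde A=U_r^T\hat AU_r,\qquad \tilde B=U_r^T\hat B. \tag{1}$$
It predicts $x_k$ by $U_r\tilde x_k$, where $\tilde x_{k+1}=\tilde A\tilde x_k+\tilde Bu_k$.

The bound of Lu et al. (2020) is expressed through constants $M$ and $\bar\rho<1$ such that
$$\|\tilde A^k\|\le M\bar\rho^{\,k}\qquad\text{for all }k. \tag{2}$$
These exist exactly when the spectral radius satisfies $\rho(\tilde A)<1$.

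A *limit model* is (1) evaluated at a limit point of $(\Pi_s,U_r)$ as $m\to\infty$. By compactness, if all limit models are stable, then so are the models for all large $m$.

## 3. Limits of the Predictive Accuracy of DMDc

### 3.1 Preliminaries

Let $\mathbb T$ be the unit circle and $\ell$ its normalized arc length. The subscript $2$ refers to the norm and inner product of $L^2(\ell)$. Two assumptions hold throughout this section.

*Assumption 1.* The pair $(A,B)$ is reachable and $\rho(A)<1$.

*Assumption 2.* For every $j\ge0$,
$$\lim_{m\to\infty}\frac1m\sum_{k=1}^m u_ku_{k+j}=\int_{\mathbb T}w^j\,d\mu(w),\qquad d\mu=|h|^2d\ell+d\mu_0 .$$
Here $h$ is a real rational function with no poles in the closed unit disk and no zeros in the open disk. The measure $\mu_0\ge0$ is a finite sum of point masses.

Assumption 2 holds almost surely for autoregressive moving-average inputs with added sinusoids. For $\zeta\in\mathbb T$ put
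$$h_\zeta(w)=\frac{h(w)-h(\zeta)}{w-\zeta}.$$
Define the *index* of the input by
$$\boxed{\ \delta=\sup_{\zeta\in\mathbb T,\ h(\zeta)\ne0}\frac{\|h_\zeta\|_2^2}{|h(\zeta)|^2}\ }\tag{3}$$
if $\mu_0=0$, and by $\delta=\infty$ otherwise. The numerator is the local Dirichlet integral of $h$ (Richter and Sundberg, 1991). The index vanishes exactly for white inputs, and it is infinite if $h$ has a zero on $\mathbb T$.

Call $\zeta\in\mathbb T$ *regular* if it is not real, not a zero of $h$, and not an atom of $\mu$. Only finitely many points are not regular.

We represent signals by the filters that produce them from $u$. Let $\mathcal F$ be the space of functions analytic near the closed disk, with
$$\langle f,g\rangle=\int f\bar g\,d\mu,\qquad Tf=\frac{f-f(0)}{w}.$$
The filter $f=\sum f_jw^j$ represents the signal $\sum_jf_ju_{k-j}$, with $u_k=0$ for $k\le0$. Sample correlations of such signals converge to $\langle f,g\rangle$. For polynomials this is Assumption 2. The general case follows by truncation, since the root mean square of a signal is at most a constant times $\sum|f_j|$.

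Multiplication by $w$ is an isometry of $\mathcal F$. We write $P_{\mathcal Y}$ for the orthogonal projector onto a subspace $\mathcal Y$, and $f\otimes f=\langle\cdot,f\rangle f$.

Define
$$Jv=v^T(I-wA)^{-1}B,\qquad K(v,c)=wJv+c .$$
These filters represent $v^Tx_{k+1}$ and $v^Tx_k+cu_k$. Both maps are injective by reachability, and
$$\tfrac1mYY^T\to\Sigma:=J^*J,\qquad \tfrac1m\Omega\Omega^T\to K^*K .$$
For finite-dimensional subspaces $\mathcal Y,\mathcal Z$, put
$$F(\mathcal Y,\mathcal Z)=P_{\mathcal Y}TP_{\mathcal Z}\big|_{\mathcal Y},\qquad \chi(y)=(P_{\mathcal Z}y)(0).$$

**Lemma 1.** For a limit model let $\mathcal Y=J\operatorname{ran}U_r$ and $\mathcal Z=K\operatorname{ran}\Pi_s$. If $y=JU_rv$, then
$$F(\mathcal Y,\mathcal Z)y=JU_r\tilde A^Tv,\qquad \chi(y)=\tilde B^Tv .$$
The nonzero eigenvalues of $\hat A$ are those of $F(\mathcal Z,\mathcal Z)$. If $s=n+1$, then $F(\mathcal Y,\mathcal Z)=F(\mathcal Y,\mathcal Y)$.

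*Proof.* The projector $\Pi_s$ commutes with $K^*K$, so $K\Pi_s=P_{\mathcal Z}K$. Likewise $JU_rU_r^T=P_{\mathcal Y}J$. Since $K\Theta^T=J$, equation (1) gives, for every $p\in\mathbb C^n$,
$$K(\hat A^Tp,\hat B^Tp)=P_{\mathcal Z}Jp.$$
Applying $T$ gives $J\hat A^T=TP_{\mathcal Z}J$. Evaluating at $0$ gives $\hat B^Tp=\chi(Jp)$. The two formulas follow with $p=U_rv$.

The two products of $T:\mathcal Z\to\operatorname{ran}J$ and $P_{\mathcal Z}:\operatorname{ran}J\to\mathcal Z$ have the same nonzero eigenvalues. This proves the claim on $\hat A$. Finally, $\mathcal Y\subset\mathcal Z$ when $s=n+1$. ∎

The operator $T$ and the inner product depend on the input alone. The plant only selects the two subspaces. For $\zeta\in\mathbb T$ and $\kappa>0$, define
$$Q_\kappa(f)=\|Tf\|^2-\|f\|^2-\kappa\|Tf-\zeta f\|^2,$$
$$q(y,z)=2\operatorname{Re}\langle z+\bar\zeta Tz,y\rangle-2\|y\|^2-2\|z\|^2 .$$
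The form $Q_\kappa$ is familiar from the operator classes $C_\rho$, with $\rho=1+\kappa$ (Sz.-Nagy and Foias, 1970). Expanding the squares gives
$$q(z,z)=Q_1(z),\qquad q(y,z)=Q_{1/2}(z)-2\left\|y-\tfrac12(z+\bar\zeta Tz)\right\|^2 . \tag{4}$$
These identities are the source of the two thresholds.

**Lemma 2.**

(a) If $\delta\le\kappa$, then for all $\zeta\in\mathbb T$ and $f\in\mathcal F$,
$$Q_\kappa(f)\le-(1-\delta/\kappa)\,|h(\zeta)|^2|f(0)|^2 .$$
If $\delta<\kappa$, then $Q_\kappa(f)<0$ for all $f\neq0$.

(b) If $\mu_0=0$, the supremum of $Q_\kappa(f)$ over polynomials with $f(0)=1$ is $\|h_\zeta\|_2^2/\kappa-|h(\zeta)|^2$.

(c) If $\delta>\kappa$, then $Q_\kappa(f)>0$ for some polynomial $f$ and some regular $\zeta$.

*Proof.* Suppose first that $\mu_0=0$. Put
$$\omega=\bar\zeta,\quad a=f(0),\quad c=(Tf-\zeta f)h,\quad v=h(\omega)+wh_\omega=h+\omega h_\omega .$$
We have $wc=(1-\zeta w)fh-ah$. On $\mathbb T$ we also have $\overline{(1-\zeta w)}\,wh_\omega=h-h(\omega)$. Therefore
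$$\langle c,h_\omega\rangle_2=\langle fh,h-h(\omega)\rangle_2-a\langle h,wh_\omega\rangle_2=\langle fh,h\rangle_2-a\langle h,v\rangle_2 .$$
The two expressions for $v$ give $\|v\|_2^2-\|v-h\|_2^2=|h(\omega)|^2$. Hence
$$2\operatorname{Re}\langle h,v\rangle_2=\|h\|_2^2+|h(\omega)|^2.$$
It follows that
$$\begin{aligned}\|Tf\|^2-\|f\|^2&=|a|^2\|h\|_2^2-2\operatorname{Re}\langle fh,ah\rangle_2\\&=-|a|^2|h(\omega)|^2-2\operatorname{Re}\langle c,ah_\omega\rangle_2 .\end{aligned}$$
Since $h$ is real, $|h(\omega)|=|h(\zeta)|$ and $\|h_\omega\|_2=\|h_\zeta\|_2$. Completing the square yields
$$Q_\kappa(f)=|a|^2\left(\frac{\|h_\zeta\|_2^2}{\kappa}-|h(\zeta)|^2\right)-\kappa\left\|c+\frac a\kappa h_\omega\right\|_2^2 . \tag{5}$$

(a) The bound follows from (5). If $\delta<\kappa$ and $Q_\kappa(f)=0$, then $a=0$ and $c=0$, which forces $f=0$.

(b) For a polynomial $p$ with $p(\omega)=-\zeta$, the function $f=(1+wp)/(1-\zeta w)$ is a polynomial with $f(0)=1$ and $c=ph$. Such $p$ are dense in the Hardy space $H^2$. Indeed, any value at $\omega$ can be corrected by a multiple of
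$$\phi_N=\frac1N\sum_{k=1}^N(\zeta w)^k,\qquad \phi_N(\omega)=1,\qquad\|\phi_N\|_2\to0 .$$
The function $h$ is bounded and outer, so the products $ph$ are dense as well. The last term of (5) can thus be made arbitrarily small.

(c) If $\mu_0=0$, use (b). Otherwise choose $\zeta$ so that $\bar\zeta$ is an atom, and take $f=1-t\phi_N$. Dominated convergence gives
$$Q_\kappa(f)\to2t\,\mu(\{\bar\zeta\})-(1+\kappa)\mu(\mathbb T)\qquad(N\to\infty),$$
which is positive for large $t$. In both cases $Q_\kappa(f)$ is continuous in $\zeta$, so $\zeta$ can be moved to a regular point. ∎

### 3.2 Guarantees Below the Threshold

For a limit model let $\Sigma_r=U_r^T\Sigma U_r$ be the true covariance of the retained coordinates. If the model is stable, let $\tilde\Sigma$ be its stationary state covariance under the training input.

**Theorem 3.** The following hold for every plant, all orders $r,s$, and every limit model.

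(a) If $\delta\le1/2$, then $\|\Sigma_r^{-1/2}\tilde A^k\Sigma_r^{1/2}\|\le2$ for all $k\ge0$.

(b) If $\delta<1/2$, then $\rho(\tilde A)<1$ and
$$\tilde\Sigma\preceq\frac{2}{1-2\delta}\,\Sigma_r . \tag{6}$$

(c) If $\delta\le1$, then $\rho(\hat A)\le1$. If in addition $s=n+1$, then $\rho(\tilde A)\le1$. Both inequalities are strict when $\delta<1$.

*Proof.* Write $F=F(\mathcal Y,\mathcal Z)$. For $y\in\mathcal Y$ and $z=P_{\mathcal Z}y$ we have $\langle z,y\rangle=\|z\|^2$. If $\delta\le1/2$, then (4) and Lemma 2(a) give
$$2\operatorname{Re}\langle(I-\bar\zeta F)y,y\rangle=-q(y,z)\ge-Q_{1/2}(z)\ge(1-2\delta)|h(\zeta)|^2|\chi(y)|^2 . \tag{7}$$

(a) Since (7) holds for all $\zeta$, the numerical radius of $F$ is at most one. By Berger's power inequality (see Pearcy, 1966), the same holds for every $F^k$. The norm is at most twice the numerical radius, so $\|F^k\|\le2$. By Lemma 1 this is the stated bound.

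(b) Suppose $Fy=\zeta y$ with $y\ne0$ and $\zeta\in\mathbb T$. Then $z\ne0$, so $Q_{1/2}(z)<0$. But the left side of (7) vanishes, a contradiction. Hence $\rho(F)<1$.

Now fix $f=JU_rv$ and put $y=(I-\bar\zeta F)^{-1}f$ in (7). By Lemma 1,
$$(1-2\delta)|h(\zeta)|^2\left|v^T(I-\bar\zeta\tilde A)^{-1}\tilde B\right|^2\le2\operatorname{Re}\langle f,(I-\bar\zeta F)^{-1}f\rangle .$$
The mean of $(I-\bar\zeta F)^{-1}$ over $\mathbb T$ is $I$. Integration therefore gives $(1-2\delta)\,v^*\tilde\Sigma v\le2\,v^*\Sigma_rv$.

(c) Let $f$ be an eigenvector of $F(\mathcal Z,\mathcal Z)$ or $F(\mathcal Y,\mathcal Y)$, with eigenvalue $\lambda=|\lambda|\zeta$. Then $Q_1(f)=2(|\lambda|-1)\|f\|^2$. Apply Lemmas 1 and 2(a). ∎

For $\delta<1/2$, condition (2) thus holds at all orders once $m$ is large. The required sample size may depend on the plant.

### 3.3 Examples That Attain the Threshold

It is not evident that (7) is sharp. The spaces $w\mathcal Y$ and $\mathcal Z$ cannot be chosen independently, because they are dominant eigenspaces of
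$$G=(wJ)(wJ)^*\qquad\text{and}\qquad KK^*=G+1\otimes1, \tag{8}$$
where $1$ is the constant filter. The next lemma shows that, despite this coupling, a real plant can realize any value of $q$.

**Lemma 4.** Suppose $\delta>0$. Fix a regular $\zeta$, polynomials $y,z$, and $0<\theta<1$. For every small $\varepsilon>0$ and every $n\ge n_0(\varepsilon)$ there is a reachable plant of order $n$, with $A^n=0$, that has the following properties.

(i) The decreasingly ordered eigenvalues of $J^*J$ and of $K^*K$ have a gap after each index $14,\dots,n-12$. In both matrices the 15th eigenvalue is less than $\theta^2$ times the 14th.

(ii) For all $14\le r,s\le n-12$, each of $F(\mathcal Y,\mathcal Z)$, $F(\mathcal Z,\mathcal Z)$ and $F(\mathcal Y,\mathcal Y)$ has an eigenvalue $\lambda=\zeta+O(\varepsilon^2)$ with
$$|\lambda|^2=1+\varepsilon^2q+O(\varepsilon^3). \tag{9}$$
Here $q$ equals $q(y,z)$, $q(z,z)$ and $q(y,y)$, respectively.

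(iii) The first of these eigenvalues has a unit eigenvector $y_1$ with $|\chi(y_1)|=\varepsilon|z(0)|+O(\varepsilon^2)$.

The implied constants do not depend on $n$, $r$ or $s$.

*Proof.* We first build the example in an auxiliary space that contains undamped oscillations. We then replace these by long wave packets and complete the result to a plant. A subspace or map is called *real* if it is compatible with conjugation of coefficients.

*Step 1: an interpolation problem.* The input is not white, so some real multiple $\xi_0$ of a monomial $w^j$, $j\ge1$, has $\langle\xi_0,1\rangle=1$. Put $\xi=\zeta wy$. Choose a real five-dimensional space $\mathcal V$ of polynomials vanishing at $0$ that contains $\xi_0$, $\xi$ and $z-z(0)$. Let $\mathcal W=\mathcal V+\mathbb C1$.

Since $P_{\mathcal V}1\ne0$, there is a real $G_0\succeq0$ with range $\mathcal V$ and five distinct positive eigenvalues whose eigenvectors are not orthogonal to $1$. Its null vector $1-P_{\mathcal V}1$ in $\mathcal W$ is not orthogonal to $1$ either. Hence $1$ is cyclic for $G_0$ on $\mathcal W$. It is then also cyclic on $\mathcal W$ for
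$$G_1=G_0+1\otimes1 .$$
Put $\gamma_0=\|G_1\|$, and choose distinct $\gamma_1,\dots,\gamma_7>1+(\gamma_0+2)/\theta^2$.

We claim that there are $t_1,\dots,t_7\in\mathbb C$ with
$$\sum_{j=1}^7t_j(\gamma_j-G_1)^{-1}1=z-\xi,\qquad\sum_{j=1}^7t_j=\langle\xi,1\rangle . \tag{10}$$
This is a square linear system with values in $\mathcal W\times\mathbb C$. For a solution of the homogeneous system, the rational function $\nu\mapsto\sum t_j/(\gamma_j-\nu)$ has a numerator of degree at most five. By cyclicity it vanishes at the six distinct eigenvalues of $G_1|_{\mathcal W}$. So all $t_j$ vanish, which proves the claim.

Set $\xi_j=t_j\xi_0$ for $j\ge2$ and $\xi_1=\xi-\sum_{j\ge2}\xi_j$. Then $\xi_j\in\mathcal V$ and $\langle\xi_j,1\rangle=t_j$ for $j=1,\dots,7$, and these seven vectors sum to $\xi$.

*Step 2: the auxiliary space.* Take an orthonormal basis $e_1,\bar e_1,\dots,e_7,\bar e_7$ of $\mathbb C^{14}$, and put $e=7^{-1/2}\sum e_j$. Define real maps by
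$$\Gamma e_j=\gamma_je_j,\qquad\Xi e_j=\sqrt7\,\xi_j,\qquad C=\Xi\Gamma-G_0\Xi .$$
Since $e\perp\bar e$, there is a real orthogonal matrix $R$ with distinct regular eigenvalues and $Re=\zeta e$.

Let $\mathcal P$ be the space of polynomials of degree at most $d$, with $d$ so large that $\mathcal W\subset\mathcal P$. On the orthogonal sum $\mathcal H=\mathbb C^{14}\oplus\mathcal P$ put
$$T_\circ=R\oplus T,\qquad G^\varepsilon=\begin{bmatrix}\Gamma&\varepsilon C^*\\\varepsilon C&G_0\end{bmatrix}.$$
For small $\varepsilon$, the operator $G^\varepsilon$ is positive semidefinite with range $\mathbb C^{14}\oplus\mathcal V$. In $\mathcal H$ we define $F$ using $T_\circ$, and $\chi$ using the constant term of the polynomial component.

Let $\mathcal X$ and $\mathcal Z$ be the dominant 14-dimensional eigenspaces of $G^\varepsilon$ and $G^\varepsilon+1\otimes1$. They are graphs over $\mathbb C^{14}$ that depend analytically on $\varepsilon$. Invariance of the graph of a map $L$ means
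$$L\Gamma-G_iL=\varepsilon C-\varepsilon LC^*L,$$
with $i=0$ for $\mathcal X$ and $i=1$ for $\mathcal Z$. Thus $\mathcal X$ is the graph of $\varepsilon\Xi+O(\varepsilon^2)$. Likewise $\mathcal Z$ is the graph of $L_2=\varepsilon\beta+O(\varepsilon^2)$, where
$$\beta e_j=(\gamma_j-G_1)^{-1}(\gamma_j-G_0)\Xi e_j=\sqrt7\left(\xi_j+t_j(\gamma_j-G_1)^{-1}1\right).$$
The space $\mathcal Y=T_\circ\mathcal X$ is the graph of $L_1=\varepsilon\alpha+O(\varepsilon^2)$, where $\alpha=T\Xi R^{-1}$. By (10) and the choice of $\xi$,
$$\alpha e=y,\qquad\beta e=z .$$

In graph coordinates, $F(\mathcal Y,\mathcal Z)$ is the matrix
$$\begin{aligned}&(I+L_1^*L_1)^{-1}(R+L_1^*TL_2)(I+L_2^*L_2)^{-1}(I+L_2^*L_1)\\&\qquad=R+\varepsilon^2\left(\alpha^*T\beta-\alpha^*\alpha R-R\beta^*\beta+R\beta^*\alpha\right)+O(\varepsilon^3).\end{aligned}$$
The simple eigenvalue $\zeta$ of the normal matrix $R$ therefore moves to
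$$\lambda=\zeta+\varepsilon^2\left(\langle Tz,y\rangle-\zeta\|y\|^2-\zeta\|z\|^2+\zeta\langle y,z\rangle\right)+O(\varepsilon^3).$$
This gives (9). The other two cases are the same computation with equal graphs. The eigenvector has coordinates $e+O(\varepsilon^2)$, and so does its projection onto $\mathcal Z$. The polynomial component of that projection is $\varepsilon z+O(\varepsilon^2)$, which gives (iii) in $\mathcal H$.

*Step 3: passage to filters.* Fix $\varepsilon$. For each eigenvalue $\nu$ of $R$ put
$$\psi_\nu=\frac1{\sqrt N\,|h(\nu)|}\sum_{k=N}^{2N-1}(\nu w)^k .$$
Let $E_N:\mathcal H\to\mathcal F$ be the identity on $\mathcal P$, and let it send unit eigenvectors of $R$, chosen in conjugate pairs, to the corresponding $\psi_\nu$. This map is real and preserves constant terms.

Outside any neighborhood of $\bar\nu$ in $\mathbb T$ we have $\psi_\nu=O(N^{-1/2})$. Since $\nu$ is regular, Fejér's theorem gives $\|\psi_\nu\|\to1$. Moreover, the $\psi_\nu$ become orthogonal to each other and to $\mathcal P$. Finally, $T\psi_\nu-\nu\psi_\nu$ consists of two monomials with coefficients $O(N^{-1/2})$. Hence, as $N\to\infty$,
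$$E_N^*E_N\to I,\qquad\|T^jE_N-E_NT_\circ^j\|\to0\quad(j=1,2). \tag{11}$$

Note that $E_N(G^\varepsilon+1\otimes1)E_N^*=E_NG^\varepsilon E_N^*+1\otimes1$. For any $H\succeq0$ on $\mathcal H$, the eigenvectors of $E_NHE_N^*$ with nonzero eigenvalue are the images of those of $HE_N^*E_N$, and the latter operator tends to $H$. So the two dominant eigenspaces in $\mathcal F$ are images under $E_N$ of spaces that tend to $\mathcal X$ and $\mathcal Z$.

By (11), all Gram matrices that define the three operators $F$ and the functional $\chi$ converge to those of Step 2. The three eigenvalues are simple, so they and their eigenvectors converge too. Fix $N$ so large that these eigenvalues and $|\chi(y_1)|$ change by less than $\varepsilon^3$.

*Step 4: the remaining orders.* Let $n\ge\max(2N,d,26)$. Put $\mathcal L=\operatorname{span}\{w,\dots,w^n\}$ and $p=P_{\mathcal L}1$, and set
$$G'=E_NG^\varepsilon E_N^*+\tau\,p\otimes p .$$
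Take $\tau>0$ so small that the same quantities again change by less than $\varepsilon^3$. With $\varepsilon$ small, $N$ large and $\tau$ small, both $G'$ and $G'+1\otimes1$ have 14 eigenvalues above $(\gamma_0+2)/\theta^2$, and all others below $\gamma_0+1$.

From now on $\mathcal X$ and $\mathcal Z$ denote their dominant 14-dimensional eigenspaces, and $\mathcal Y=T\mathcal X$. Let $y_1,z_2,y_3$ be the eigenvectors found for $F(\mathcal Y,\mathcal Z)$, $F(\mathcal Z,\mathcal Z)$, $F(\mathcal Y,\mathcal Y)$.

The range of $G'$ lies in $\mathcal L$, contains $p$, and has dimension at most 20. Its orthogonal complement $\mathcal N$ in $\mathcal L$ is therefore orthogonal to $1$, $\mathcal X$ and $\mathcal Z$. Choose a real subspace $\mathcal D\subset\mathcal N$ of dimension $n-26$ that is orthogonal to $y_1$, $Tz_2$ and $y_3$.

Obtain $G$ by adding to $G'$ a real positive definite operator on $\mathcal N$. Give it distinct eigenvalues in $(\gamma_0+1,\gamma_0+2)$ on $\mathcal D$, and eigenvalues in $(0,1)$ on $\mathcal N\ominus\mathcal D$. Then $G$ and $G+1\otimes1$ have the spectra required in (i).

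At orders $14\le r,s\le n-12$, the two subspaces become $\mathcal Y\oplus T\mathcal D'$ and $\mathcal Z\oplus\mathcal D''$, with $\mathcal D',\mathcal D''\subset\mathcal D$. For $g\in\mathcal D$ and any $f$,
$$\langle Tf,Tg\rangle=\langle f-f(0),g\rangle=\langle f,g\rangle .$$
Hence $T\mathcal D$ is orthogonal to $\mathcal Y$, to $TP_{\mathcal Z}y_1$ and to $Ty_3$. Also $\mathcal D$ is orthogonal to $y_1$ and $Tz_2$. The added directions thus change neither the three eigenvalue equations nor $\chi(y_1)$.

*Step 5: the plant.* The operator $G$ is real and positive definite on $\mathcal L$. So $G=\sum_{i=1}^n(wf_i)\otimes(wf_i)$ for some real basis $f_1,\dots,f_n$ of the polynomials of degree less than $n$. Define
$$Tf_i=\sum_jA_{ij}f_j,\qquad B_i=f_i(0).$$
Then $(f_1,\dots,f_n)^T=(I-wA)^{-1}B$, so (8) holds. The plant is reachable because the $f_i$ are independent, and $A^n=0$ because $T^nf_i=0$. ∎

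We can now state the main result.

**Theorem 5.** Fix any input with $\delta>1/2$, and any $0<\theta<1$. There is an $\eta>0$ such that, for every large $n$, some reachable plant of order $n$ with $A^n=0$ has the following properties for all large $m$.

(a) The singular values of both $\Omega$ and $Y$ satisfy $\sigma_{15}\le\theta\sigma_{14}$.

(b) For all $14\le r\le s\le n-12$, the model $(\tilde A,\tilde B)$ has a reachable eigenvalue of modulus at least $1+\eta$.

If $\delta>1$, the plant can be chosen so that also the following holds.

(c) We have $\rho(\hat A)\ge1+\eta$ for $14\le s\le n-12$. We have $\rho(\tilde A)\ge1+\eta$ for $14\le r\le n-12$ and $s=n+1$.

*Proof.* By Lemma 2(c), choose a regular $\zeta$ and a polynomial $z$ with $Q_{1/2}(z)>0$. Put $y=(z+\bar\zeta Tz)/2$, so that $q(y,z)>0$ by (4). If $\delta>1$, choose instead $Q_1(z)>0$ and $y=z$, so that all three values of $q$ are positive.

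Apply Lemma 4 with a small fixed $\varepsilon$. By (9) and Lemma 1, the limit models have the required eigenvalues, with modulus at least $1+2\eta$ for some $\eta>0$.

If $\chi(y_1)$ were zero, we would have $\|TP_{\mathcal Z}y_1\|=\|P_{\mathcal Z}y_1\|\le1$, contradicting $|\lambda|>1$. So the corresponding left eigenvector of $\tilde A$ does not annihilate $\tilde B$.

The gaps in Lemma 4(i) make $\Pi_s$ and $U_rU_r^T$ converge as $m\to\infty$. Singular values, eigenvalues, and the spectral projection of $\tilde B$ for a small disk around $\lambda$ are continuous. All claims therefore hold for large $m$. ∎

These plants forget a unit pulse after $n$ steps, while the predicted response grows exponentially. No finite bound on the prediction error can then hold for all bounded inputs and all horizons. For $1/2<\delta<1$, the premise of Lu et al. (2020) that $\hat A$ is eventually stable is true for every plant, but (2) can still fail. For $\delta>1$ the premise can fail too.

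The same construction shows how the guarantee deteriorates as $\delta$ approaches the threshold from below.

**Theorem 6.** For every input with $\delta<1/2$, the least constant $c$ such that $\tilde\Sigma\preceq c\,\Sigma_r$ for all plants and all limit models satisfies
$$\frac1{1-2\delta}\le c\le\frac2{1-2\delta}.$$

*Proof.* The upper bound is (6). If $\delta=0$, an untruncated model gives the lower bound.

Otherwise take a regular $\zeta$, a polynomial $z$ with $z(0)=1$, and $y=(z+\bar\zeta Tz)/2$. Apply Lemma 4 and write $y_1=JU_rv$, so that $v^*\Sigma_rv=1$. By Lemma 1, the reduced model has the filter $\chi(y_1)/(1-\lambda w)$ in direction $v$. Thus
$$c\ge v^*\tilde\Sigma v=\frac{|\chi(y_1)|^2}{1-|\lambda|^2}\int\frac{1-|\lambda|^2}{|1-\lambda w|^2}\,|h|^2d\ell .$$
As $\varepsilon\to0$, the Poisson integral tends to $|h(\zeta)|^2$ and the factor before it tends to $-1/Q_{1/2}(z)$. Optimizing over $z$ by Lemma 2(b) gives
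$$c\ge\left(1-\frac{2\|h_\zeta\|_2^2}{|h(\zeta)|^2}\right)^{-1}.$$
Now take the supremum over regular $\zeta$. ∎

## 4. Case Study

We first evaluate (3) for common inputs, with $v_k$ white noise. The last two columns give the ranges $\delta<1/2$ and $\delta<1$, in which Theorem 3 guarantees stability for every plant.

| Input | $\delta$ | Both truncations | One truncation |
|---|---|---|---|
| $u_k=v_k$ | $0$ | always | always |
| $u_k=au_{k-1}+v_k$, $\lvert a\rvert<1$ | $a^2/(1-a^2)$ | $\lvert a\rvert<1/\sqrt3$ | $\lvert a\rvert<1/\sqrt2$ |
| $u_k=v_k+av_{k-1}$, $\lvert a\rvert<1$ | $a^2/(1-\lvert a\rvert)^2$ | $\lvert a\rvert<\sqrt2-1$ | $\lvert a\rvert<1/2$ |
| random signs held for $L\ge2$ samples | $\infty$ | never | never |
| sinusoid plus white noise | $\infty$ | never | never |

Up to scale, the second row has $h=1/(1-aw)$ and $h_\zeta=ah(\zeta)h$. The third has $h=1+aw$ and $h_\zeta=a$. The fourth has $h=1+w+\dots+w^{L-1}$, which has zeros on $\mathbb T$.

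The margin $\eta$ in Theorem 5 may be small, but the instability can also be severe. Take the autoregressive input with unit variance. Put $c=(1-a^2)^{-1/2}$, let $0<\theta<1$, and set
$$A=\frac c2\begin{bmatrix}1&1/\theta\\-\theta&-1\end{bmatrix},\qquad B=\begin{bmatrix}1-ac\\\theta(1+ac)\end{bmatrix}.$$
Here $A^2=0$. The two state filters are $1+c(w-a)$ and $\theta(1-c(w-a))$. Since $1$ and $c(w-a)$ are orthonormal, $\Sigma=\operatorname{diag}(2,2\theta^2)$. With $r=1$ and $s=3$ we obtain $\tilde A\to c/2$. This limit is independent of $\theta$ and unbounded as $|a|\to1$.

The plants constructed so far are nonnormal, whereas Lu et al. (2020) test DMDc on heat diffusion under a slow sinusoid. Every orthogonal projection of a stable symmetric matrix is stable. The joint state-input truncation removes this protection.

**Theorem 7.** Let $A=A^T$ with $\rho(A)<1$, and let $b,Ab,A^2b$ be linearly independent. Take
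$$B=\gamma b,\qquad u_k=1+\sin(\vartheta k),\qquad r=s=3 .$$
For every sufficiently small $\vartheta>0$ and every sufficiently large $\gamma$, depending on $\vartheta$, both $\rho(\hat A)$ and $\rho(\tilde A)$ converge as $m\to\infty$ to a number greater than one. Meanwhile $\sigma_4(\Omega)/\sigma_3(\Omega)\to0$.

*Proof.* Let $(\nu_0,\nu_1,\nu_2)=(1,e^{i\vartheta},e^{-i\vartheta})$ and $g(\nu)=(\nu I-A)^{-1}b$. Put
$$D=\operatorname{diag}(\nu_j),\quad V=[g(\nu_0)\ g(\nu_1)\ g(\nu_2)],\quad W=V^*V,\quad Z=\begin{bmatrix}\gamma V\\\mathbf 1^T\end{bmatrix},$$
where $\mathbf 1=(1,1,1)^T$. The columns of $\prod_j(\nu_jI-A)V$ span the same space as $b,Ab,A^2b$, so $V$ has rank three.

Transients decay, so $\Omega\Omega^T/m$ and $YY^T/m$ converge to matrices with ranges $\operatorname{ran}Z$ and $\operatorname{ran}V$. This proves the claim on singular values. Since $\Theta Z=\gamma VD$, equation (1) gives
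$$\hat A\to VD\left(W+\gamma^{-2}\mathbf 1\mathbf 1^T\right)^{-1}V^* .$$
This limit maps into $\operatorname{ran}V$. Its nonzero eigenvalues, which are also the limiting eigenvalues of $\tilde A$, are those of
$$D\left(I+\gamma^{-2}c\,\mathbf 1^T\right)^{-1},\qquad c=(c_0,c_1,c_2)^T=W^{-1}\mathbf 1 .$$
They equal $\nu_j(1-\gamma^{-2}c_j)+O(\gamma^{-4})$. It therefore suffices to show that $\operatorname{Re}c_2<0$ for small $\vartheta$.

Expand $Vc=\alpha_0g_0+\alpha_1g_1+\alpha_2g_2$ in the divided differences $g_j=g[\nu_0,\dots,\nu_j]$. The equation $V^*Vc=\mathbf 1$ says that $Vc$ has inner products $1,0,0$ with $g_0,g_1,g_2$. As $\vartheta\to0$, we have $g_j\to(-1)^j(I-A)^{-j-1}b$. These three limits are independent. With $p_j=b^T(I-A)^{-j}b$, their Gram matrix is
$$H=\begin{bmatrix}p_2&-p_3&p_4\\-p_3&p_4&-p_5\\p_4&-p_5&p_6\end{bmatrix}\succ0 .$$
Hence $\alpha_2\to(p_3p_5-p_4^2)/\det H$. This is positive by the Cauchy–Schwarz inequality, because $I-A\succ0$ and $b$ is not an eigenvector of $A$.

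Only $g_2$ involves $g(\nu_2)$, so
$$\vartheta^2c_2=\frac{\vartheta^2\alpha_2}{(\nu_2-\nu_0)(\nu_2-\nu_1)}\longrightarrow-\frac{p_3p_5-p_4^2}{2\det H}<0 .\qquad∎$$

Theorem 7 covers every stable symmetric discretization of the heat equation whose source reaches three distinct decay rates. By continuity, the instability survives the addition of weak white noise to the input. Changing $\gamma$ only changes the unit in which the state is recorded. Some condition on this unit is needed: for small $\gamma$ we have $\|\tilde A\|\le\|\hat A\|\le\|\Theta\|<1$, whatever the data.

## 5. Conclusions and Future Work

For noise-free single-input plants, inputs satisfying Assumption 2, and large samples, a DMDc error bound that is uniform in the horizon is available for every stable plant when $\delta<1/2$. It is impossible when $\delta>1/2$. The index can be computed before the experiment, and it admits moderately colored inputs as well as white ones.

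Several questions remain open. At $\delta=1/2$ we proved only that limit models are power bounded. Theorem 6 leaves a factor of two. Theorem 7 shows that symmetric plants can fail, but it does not identify their threshold. We have also not treated several correlated inputs, or the sample size needed below the threshold.
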